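# Policy Size for Motion Planning with an Uncertain Map and $k$ Lipschitz Sensing Actions: Matching Doubly Exponential Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*— A robot that senses rarely also revises its map rarely. Guided Cluster Sampling, the point-based POMDP planner of Kurniawati, Bandyopadhyay and Patrikalakis, uses this fact against a belief space that is doubly exponential in the dimension of the map. We determine how much the idea can save in the worst case. We consider a map of $d$ independent uniform coordinates, bounded additive motion noise, and a 1-Lipschitz observation density on a normalized observation space. The effective horizon and the logarithm of the number of actions are at most $k^2$. Let $N$ be the number of policy-graph nodes needed to match the best policy with $k$ sensing actions, up to a fixed normalized error below $1/4$. We prove that, as $\min(k,d)\to\infty$,**

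$$\ln\ln N=(1+o(1))\;d\,\bigl(1-\exp(-k/d)\bigr)\,\ln\frac{k}{\sqrt{\min(k,d)}}.$$

**Thus a sensing budget gives a bound independent of the map's dimension, but that bound must be doubly exponential in the budget. The same formula governs the number of point-based backups. The lower bound uses a specially constructed sensor with very long readings, and holds for a robot that moves along a line without error.**

## I. Introduction

When a map is uncertain, the position of every feature becomes a state variable. Discretizing the state space then takes exponentially many cells, and discretizing the beliefs over those cells takes doubly exponentially many points.

Kurniawati, Bandyopadhyay and Patrikalakis [8] proposed Guided Cluster Sampling (GCS) to avoid this growth. They group beliefs into sub-spaces by their marginal on the map. Only sensing moves the belief to another sub-space, so they argue that a policy with few sensing actions needs few sub-spaces. The cost of each sub-space should then depend on the robot's degrees of freedom rather than on the map. Their convergence theorem does not quantify this saving, since it assumes a dense sample of beliefs.

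Three questions remain. First, do few sensing actions remove the dependence on the map's dimension $d$? Second, how does the cost grow with the number $k$ of sensing actions? Third, how do $k$ and $d$ interact when they are comparable?

This paper answers these questions under the Lipschitz assumptions of [8], with independent uniform features as in its experiments. Section III states the normalizations. The answer is given by

$$\Lambda(k,d)=d\,\bigl(1-\exp(-k/d)\bigr)\,\ln\frac{k}{\sqrt{\min(k,d)}}. \tag{1}$$

As $\min(k,d)\to\infty$, the worst-case size of a policy graph that competes with $k$ sensing actions is $\exp\exp((1+o(1))\Lambda)$.

| Regime | Leading term of $\Lambda$ |
|---|---|
| $d\gg k$ | $\frac12 k\ln k$ |
| $k/d\to\tau\in(0,\infty)$ | $\frac12(1-\exp(-\tau))\,d\ln d$ |
| $d\ll k$ | $d\ln(k/\sqrt d)$ |

The upper bound supports the idea behind GCS: $(k!)^{1/2+o(1)}$ bits of memory suffice, however many features the map has. The lower bound limits it: for large maps, that many bits can be necessary even with one degree of freedom and no motion noise. No better choice of sampled beliefs avoids this cost.

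## II. Related Work and Background

### A. Bounds on planning and memory

Classical guarantees for point-based planners depend on the dispersion of the sampled beliefs [12] or on covering numbers of reachable beliefs [5]. The analysis in [8] is of this kind, with the Wasserstein distance. A recent treatment of active SLAM quantizes both states and beliefs [4]. Section VI shows that covering the reachable beliefs cannot give a bound independent of $d$.

Lim et al. [11] give particle approximations with no explicit dependence on dimension. They assume a uniform bound on a likelihood ratio, and their sample size depends on it. We derive a high-probability bound on the relevant ratio from Lipschitz continuity, with the sharp exponent.

Kutay, Eryilmaz and Shroff [9] give a Fano-type lower bound for finite-memory control of finite POMDPs, and show that it is tight on a tracking example. We know of no earlier matching bounds in terms of the sensing budget and the map's dimension.

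Several ingredients of our proofs are borrowed. Forcing an agent to store a string before it learns which bit matters is the index problem of communication complexity [6]. Our version with repeated samples is close to Shamir's hide-and-seek problem [13]. Krieg et al. [7] locate a point by bisecting a cover with noisy distance-to-set measurements, one bit at a time. We search random sites in a similar way, but extract many bits per measurement. Our upper bound uses truncated likelihood ratios [2], and samples one part of the state while integrating out the rest [3].

### B. Policy graphs and point-based backups

A *policy graph* [1] is a finite graph with a start node and an action at each node. A control node has one successor. A sensing node chooses its successor by a measurable function of the observation. A controller with $B$ bits of state is a graph with at most $2^B$ nodes.

The value of a graph, as a function of the initial state, is an *$\alpha$-function*. We consider point-based planners that start from the $\alpha$-functions of the policies that repeat one action. A *backup* at a belief adds one $\alpha$-function. It chooses an action, followed by an existing $\alpha$-function for each observation. As in GCS, the action may be replaced by a sequence whose only sensing action, if any, is the last. The planner's value at $b$ is $\max_\alpha\int\alpha\,db$.

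## III. POMDP Formulation

We use the stop-and-go model of [8], after its controls have been sampled. We call a sensing action a *look*. Distances are Euclidean unless stated otherwise.

**Definition 1** *The class $\mathcal M(k,d)$ consists of the POMDPs with states $s=(q,e)\in\mathbb R^2\times[0,1]^d$, actions $A=U\cup\{\mathit{sensing}\}$ for a finite nonempty $U\subset\mathbb R^2$, and the following properties.*

1) *The map $e$ is static. Under the initial belief $b_0$ it is uniform and independent of the position $q_0$, and $|q_0|\le1$.*
2) *A control $u$ adds $u$ and a noise vector to $q$, and gives no observation. The noise vectors are i.i.d., independent of $(q_0,e)$, and of norm at most 1.*
3) *A look leaves $s$ unchanged. Its observation has density $Z(s,o)$ with respect to a probability measure $do$ on a standard Borel space $O$, and $|Z(s,o)-Z(s',o)|\le|s-s'|$.*
4) *The reward $R(s,a)$ lies in $[-1,1]$ and is 1-Lipschitz in $s$.*
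5) *The discount $\gamma$ satisfies $H:=1/(1-\gamma)\le k^2$, and $\ln|A|\le k^2$.*

Property 1 describes, for instance, $d/2$ obstacle vertices that are each uniform in a square. Properties 2–4 give the *LS-continuity* of [8] with unit constants, and the normalized observation space used in its proofs. Property 5 keeps the horizon and the choice of controls from dominating the size of a policy.

**Definition 2** *Let $V_k^*$ be the supremum of the value at $b_0$ over policies that make at most $k$ looks on every run. Let $N_\varepsilon(k,d)$ be the least $N$ such that every problem in $\mathcal M(k,d)$ has a policy graph with at most $N$ nodes and value at least $V_k^*-\varepsilon H$.*

The graph itself may look any number of times. All asymptotic notation refers to $\min(k,d)\to\infty$ and is uniform over the class. From (1), $\Lambda=\Theta(\min(k,d)\ln k)$, so both $\ln k$ and $\min(k,d)$ are $o(\Lambda)$.

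## IV. Overview of the Results

**Theorem 1** *For every fixed $\varepsilon\in(0,1/4)$,*

$$\ln\ln N_\varepsilon(k,d)=(1+o(1))\,\Lambda(k,d).$$

**Corollary 1** *For fixed $\varepsilon\in(0,1/4)$, consider the fewest backups, at freely chosen beliefs, that raise a point-based planner's value at $b_0$ to $V_k^*-\varepsilon H$. The worst case of this number over $\mathcal M(k,d)$ is $\exp\exp((1+o(1))\Lambda)$.*

Proofs are deferred to the Appendix. Here is an informal account of (1) when $k$ and $d$ are comparable.

A look that reliably separates $B$ alternatives needs a density of height about $B$. Since the density is Lipschitz, the alternatives must be about $B$ apart. The cube has roughly $(\sqrt d/B)^d$ cells of that diameter. Hence the looks that each yield at least $u$ nats can together yield only about $d(\frac12\ln d-u)$ nats.

Order the looks by decreasing yield, and let $S(t)$ be the total yield of the first $t$. The constraint becomes $S'\le\frac12\ln d-S/d$, whose solution gives (1). A robot that will learn $\Lambda$ nats may later face any of $\exp\Lambda$ questions. It can be forced to store an answer to each in advance.

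## V. A Hard Planning Problem

Fix $\delta\in(0,1/16)$, and let $\min(k,d)$ be large. Constants in this section may depend on $\delta$. Put

$$n=\min(d-1,\lceil k\ln k\rceil),\qquad \kappa=\log_2\frac{k}{\sqrt{\min(k,n)}},\qquad y=(1-\delta)(1-\exp(-k/n)),$$

and set $m=\lfloor ny\kappa\rfloor$ and $J=2^m$. Then $m\le k\log_2k$. Since $\Lambda(k,n)\sim\Lambda(k,d)$, we have $\ln J=(1-\delta+o(1))\Lambda(k,d)$.

### A. Sites in the space of maps

Let $\theta\in[-\frac12,\frac12]$ be the first coordinate of $e$ minus $\frac12$, and let $\beta$ be its sign. Let $e'$ consist of the next $n$ coordinates. Any further coordinates are unused.

Let $\rho$ be the distance on the flat torus $\mathbb R^n/\mathbb Z^n$. It is at most the Euclidean distance and at most $\sqrt n/2$. We fix *sites* $c_i$, $i\in\{0,1\}^m$, as provided by Lemma 1 in the Appendix. Write $\rho_i=\rho(e',c_i)$, and let $i^*$ label the nearest site, which is almost surely unique.

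For $0\le j<m$, define the gap

$$\Gamma_j=\min\{\rho_i-\rho_{i^*}: i\ne i^*,\ i\text{ and }i^*\text{ agree in their first }j\text{ bits}\}.$$

For most maps, the lemma gives $\Gamma_j\ge G_j$ for all $j$, where

$$G_j=r\,(\lambda_j^{1/n}-1),\qquad r=\frac{\delta}{5}\sqrt n\,2^{-m/n},\qquad \lambda_j=1+\frac{\delta\,2^j}{(j+1)^2}.$$

The gap widens as bits of $i^*$ become known, which lets later looks reveal more. At depth $j$, a successful look will reveal $l_j$ bits, where

$$l_j=\min\bigl\{m-j,\ \max\{1,\lfloor\log_2(G_j/6)\rfloor\}\bigr\}.$$

### B. Motion and reward

The robot starts at the origin and has no motion noise. Its controls move it to the right by $0,k,2k,\dots,(J+1)k$. We set $H=k^2$.

There is a *station* at the origin, and one for each binary string $w$ of length less than $m$. Station $w$ lies at $k$ times the integer with binary expansion $1w$, so extending $w$ moves the station to the right. Two goals lie at $g_+=kJ$ and $g_-=k(J+1)$.

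With $\chi_\pm(q)=(1-|q-g_\pm|)_+$, the reward for every action is

$$R=\beta\min(|\theta|,\chi_+)-\beta\min(|\theta|,\chi_-).$$

Each of the two products is the median of $-\chi_\pm$, $\theta$ and $\chi_\pm$. Their supports are disjoint, so $R$ is 1-Lipschitz. Staying at $g_\beta$ earns $|\theta|$ per step.

### C. The sensor

Each station has a set of *messages*, and each message $z$ has a strength $\psi_z(e)$.

At the origin, the messages are the strings $x\in\{\pm1\}^J$, indexed by the sites, and

$$\psi_x=\max_i\ \min\Bigl\{\bigl(\min_{i'\ne i}\rho_{i'}-\rho_i\bigr)_+,\ (x_i\theta)_+\Bigr\}.$$

This equals $\min(\Gamma_0,|\theta|)$ if $x_{i^*}=\beta$, and is zero otherwise.

At a station $w$ of length $j$, the messages are the strings $z\in\{0,1\}^{l_j}$, and

$$\psi_z=\Bigl(\min_{i\text{ extends }w\text{ but not }wz}\rho_i\ -\min_{i\text{ extends }wz}\rho_i\Bigr)_+ .$$

At most one of these is positive. If $w$ is a prefix of $i^*$, the positive one gives the next bits of $i^*$, and its strength is at least $\Gamma_j$.

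Let $O=[0,1]$ with Lebesgue measure, and call observations in $[0,\frac12)$ *blank*. A station at position $P$ with $M$ messages divides $[\frac12,1]$ into $M$ equal intervals. On the interval of $z$, it contributes the density

$$\min\bigl\{2M,\ \tfrac13(\psi_z(e)-|q-P|)_+\bigr\}. \tag{2}$$

On $[\frac12,1]$, let $Z$ be the maximum of these contributions. On $[0,\frac12)$, let $Z$ be the constant that makes the total mass one.

Every strength is 2-Lipschitz and at most $\sqrt n/2<k/2$. Thus (2) is 1-Lipschitz, and at most one station contributes at any $q$. The messages have total mass at most one: at the origin their density is at most $1/6$, and elsewhere only one message is active. The blank density $2(1-\int_{1/2}^1Z\,do)$ is therefore nonnegative and 1-Lipschitz. The problem belongs to $\mathcal M(k,d)$.

### D. The lower bound

The robot can read $x$ at the origin, discover $i^*$, and go to the goal named by $x_{i^*}$. It cannot return to the origin, so it must remember $x$ before it knows $i^*$.

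**Theorem 2** *In this problem, no policy has value above $H/4$, and $V_k^*\ge(\frac14-4\delta-o(1))H$. Every policy graph whose sensing nodes each have at most $\exp(J/k^{14})$ successors has value at most $o(H)$, however often it looks.*

The obstruction is thus the branching at a single look. The robot's position is known, so different posterior beliefs after a look have different map marginals. They lie in different sub-spaces of the partition used by GCS.

## VI. Approximation Bound

**Theorem 3** *Every problem in $\mathcal M(k,d)$ has a policy graph that makes at most $k$ looks, has value at least $V_k^*-o(H)$, and has at most $\exp\exp((1+o(1))\Lambda)$ nodes. The graph is a tree whose leaves repeat one control forever.*

The proof samples $\exp((1+o(1))\Lambda)$ maps, and merges observations whose likelihoods are nearly proportional on those maps. Adding unused coordinates shows that $\ln\ln N_\varepsilon(k,d)\le(\frac12+o(1))k\ln k$ as $k\to\infty$, uniformly over all $d$.

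A cover of the reachable beliefs cannot give this bound. Take $O=\{\pm1\}^d$ with the uniform measure and $Z=1+\sin(\langle o,e-\bar e\rangle/\sqrt d)$, where $\bar e$ is the center of the cube. After one look, the posterior mean is $\bar e+\mathbb E[X\sin X]\,o/\sqrt d$, with $X=\sum_i(e_i-\frac12)/\sqrt d$. By the central limit theorem, $\mathbb E[X\sin X]$ tends to a positive constant. The Wasserstein distance is at least the distance between means. A cover of sufficiently small constant radius therefore needs $\exp(\Omega(d))$ beliefs after only one look.

## VII. Conclusion

For the class $\mathcal M(k,d)$, the worst-case size of a near-optimal policy is doubly exponential in $\Lambda(k,d)$, with leading constant one. Few sensing actions do remove the map's dimension from the bound, but their number takes its place.

The results have three limitations. First, the hard sensor is not a model of a range finder. Its long readings are unavoidable, since $B$-bit readings give at most $2^{kB}$ observation sequences. Second, Theorem 3 bounds the size of a policy and not the time needed to find it. Third, Corollary 1 concerns the planner's computed value, which is the quantity bounded in [8]. For a robot that replans online, Theorem 2 bounds its memory instead. Stronger worst-case guarantees must use more than Definition 1, for example the geometry of a particular sensor.

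## References

[1] H. Bai, D. Hsu, W.S. Lee, and V.A. Ngo. Monte Carlo value iteration for continuous-state POMDPs. In *WAFR*, 2010.

[2] S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.*, 28(2), 2018.

[3] A. Doucet, N. de Freitas, K. Murphy, and S. Russell. Rao-Blackwellised particle filtering for dynamic Bayesian networks. In *UAI*, 2000.

[4] I. Gusija, F. Alajaji, and S. Yüksel. SLAM as a stochastic control problem with partial information: Optimal solutions and rigorous approximations. arXiv:2604.21693, 2026.

[5] D. Hsu, W.S. Lee, and N. Rong. What makes some POMDP problems easy to approximate? In *NIPS*, 2007.

[6] I. Kremer, N. Nisan, and D. Ron. On randomized one-round communication complexity. *Computational Complexity*, 8(1), 1999.

[7] D. Krieg, E. Novak, L. Plaskota, and M. Ullrich. Noisy nonlinear information and entropy numbers. arXiv:2510.23213, 2025.

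[8] H. Kurniawati, T. Bandyopadhyay, and N.M. Patrikalakis. Global motion planning under uncertain motion, sensing, and environment map. In *RSS*, 2011.

[9] E. Kutay, A. Eryilmaz, and N. Shroff. Finite-memory control of POMDPs: Fundamental limits and efficient design. arXiv:2611.03414, 2026.

[10] M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

[11] M.H. Lim, T.J. Becker, M.J. Kochenderfer, C.J. Tomlin, and Z.N. Sunberg. Optimality guarantees for particle belief approximation of POMDPs. *JAIR*, 77, 2023.

[12] J. Pineau, G. Gordon, and S. Thrun. Point-based value iteration: An anytime algorithm for POMDPs. In *IJCAI*, 2003.

[13] O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. In *NIPS*, 2014.

## Appendix

Throughout, $T=k^3$. Rewards from time $T$ onward contribute at most $\gamma^TH\le\exp(-k)H$ in absolute value.

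### A. Proof of Theorem 1 and Corollary 1

Theorem 3 gives the upper bound in Theorem 1. If $4\delta<\frac14-\varepsilon$, Theorem 2 gives

$$\ln\ln N_\varepsilon\ge\ln J-14\ln k=(1-\delta-o(1))\Lambda.$$

Since $\delta$ can be arbitrarily small, Theorem 1 follows.

After $N$ backups, each $\alpha$-function is the value of a graph whose sensing nodes have at most $N+|A|$ successors. In the hard problem $|A|=J+3$, so Theorem 2 gives the lower bound in Corollary 1.

For the upper bound, take the tree of Theorem 3. To each node reached with positive probability, assign the conditional distribution of the state on reaching it. Perform backups at these beliefs from the leaves to the root. Each backup can choose the tree's action and continue with the $\alpha$-functions obtained at the children. By induction, its value at the node's belief is at least that of the subtree. □

### B. Proof of Theorem 2

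We first choose the sites and count the looks needed to find $i^*$.

**Lemma 1** *The sites can be chosen so that, for uniform $e'$,*

$$\sum_i\Pr(i^*=i)^2\le 8/J\qquad\text{and}\qquad\Pr(\Gamma_j\ge G_j\text{ for all }j)\ge1-6\delta .$$

Proof of Lemma 1. Choose the sites independently and uniformly. Let $v(t)$ be the volume of a torus ball of radius $t$. Such a ball is a Euclidean ball intersected with a concentric unit cube. Hence

$$v(t)\le(5t/\sqrt n)^n,\qquad v(at)\le a^nv(t)\quad(a\ge1). \tag{3}$$

Given $e'$, the variables $Y_i=v(\rho_i)$ are independent and uniform on $[0,1]$. Their minimum $Y_*$ is at least $\delta/J$ with probability at least $1-\delta$. In that case (3) gives $\rho_{i^*}\ge r$.

Given $i^*$ and $Y_*$, the other $Y_i$ are uniform on $[Y_*,1]$. Also, $\mathbb E[Y_*/(1-Y_*)]=1/(J-1)$. So the probability that another label with the same first $j$ bits has $Y_i\le\lambda_jY_*$ is at most

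$$\frac{(2^{m-j}-1)(\lambda_j-1)}{J-1}\le\frac{\delta}{(j+1)^2}.$$

If there is no such label, (3) gives $\Gamma_j\ge\rho_{i^*}(\lambda_j^{1/n}-1)$. The total failure probability is at most $3\delta$. By Markov's inequality, the second assertion holds with probability at least $1/2$ over the sites.

Now take two independent uniform points. They share the nearest site $c_i$ only if no other site lies in the larger of the two balls centered at them and reaching $c_i$. The volumes of these balls are independent and uniform. Therefore

$$\mathbb E\sum_i\Pr(i^*=i\mid\text{sites})^2\le J\int_0^1 2t(1-t)^{J-1}dt=\frac2{J+1}.$$

The first assertion thus holds with probability at least $3/4$, and some choice satisfies both. □

**Lemma 2** *We have $\sum_{j<m}1/G_j=o(k)$. Starting from $0$, the iteration $j\mapsto j+l_j$ reaches $m$ in at most $(1-\delta+o(1))k$ steps.*

Proof of Lemma 2. There is $c=c(\delta)>0$ with $\ln\lambda_j\ge c(j+1)$ for all $j$. Hence $G_j\ge cr(j+1)/n$. Moreover, $m/n\le(1-\delta)\kappa$, $2^\kappa\ge\sqrt k$, and $\sqrt n\,2^\kappa\le k\sqrt{1+\ln k}$. It follows that

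$$\sum_{j<m}\frac1{G_j}\le\frac{n(1+\ln m)}{cr}=O\bigl(k^{1-\delta/2}\ln^{3/2}k\bigr)=o(k).$$

If $n\le k/\ln^2k$, then $m=o(k)$ and the second claim is immediate. Otherwise $\log_2\sqrt n=\kappa+O(\ln\ln k)$.

Only $o(k)$ steps start at $j<k/\ln k$. For the remaining $j$, we have $1-\lambda_j^{-1/n}=\Omega(\ln^{-2}k)$ and $(\log_2\lambda_j)/n\ge j/n-1$. Consequently

$$\lfloor\log_2(G_j/6)\rfloor\ge u+j/n,\qquad u=(1-y)\kappa-C\ln\ln k,$$

for a constant $C$. Since $1-y\ge\delta$, we have $u=(1-o(1))(1-y)\kappa$.

Each remaining step, except possibly the last, multiplies $u+j/n$ by at least $1+1/n$. The number of these steps is therefore at most

$$1+(n+1)\ln\Bigl(1+\frac{m}{nu}\Bigr)\le1+(1+o(1))\,n\ln\frac1{1-y}\le(1-\delta+o(1))k .$$

The first inequality uses $m\le ny\kappa$ and $\ln(1+at)\le a\ln(1+t)$ for $a\ge1$, $t\ge0$. The second uses the convexity of $-\ln(1-t)$, which gives $-\ln(1-y)\le(1-\delta)k/n$. □

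We now prove the theorem. No policy earns more than $H\,\mathbb E|\theta|=H/4$.

*A policy with $k$ looks.* Look at the origin until a message $x$ arrives, and set $w$ to the empty string. While $|w|<m$, move to station $w$, look until a message arrives, and append it to $w$. Then move to $g_{x_w}$ and stay there. If the $k$ looks run out first, stay put.

Messages are never false, so a completed search ends at $g_\beta$. With probability at least $1-8\delta$, we have $|\theta|\ge\delta$ and $\Gamma_j\ge G_j$ for all $j$. Fix such a map.

By (2), a look at the origin gives a message with probability $\min(\Gamma_0,|\theta|)/12$. A look at depth $j$ gives one with probability at least $\min(1,G_j/(6\cdot2^{l_j}))$. This is 1 if $G_j\ge12$, and $G_j/12$ otherwise. The expected number of blanks is therefore at most

$$12/\delta+12/G_0+12\sum_{j<m}1/G_j=o(k).$$

By Lemma 2 and Markov's inequality, the search finishes within $k$ looks with probability $1-o(1)$. The robot then reaches its goal by time $2k$. Since $\gamma^{2k}\to1$ and $|\theta|\le\frac12$, the value is at least $(\frac14-4\delta-o(1))H$.

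*Graphs with small branching.* Suppose every sensing node has at most $N$ successors. Define a *null system* by replacing each non-blank observation at the origin with a uniform point of $[\frac12,1]$. In this system the law of the run, given $e$, is unchanged when $\theta$ changes sign. The reward is odd in $\theta$, so every expected reward is zero.

Relative to the null system, a real non-blank observation at the origin has density $1+\beta x_{i^*}$. Let $f_v$ be the successor function of a sensing node $v$. When $i^*=i$, the total variation distance between the two laws of the successor is

$$D(v,i)=\tfrac12\,\mathbb E\bigl|\mathbb E[x_i\mid f_v]\bigr|,$$

where the observation is uniform on $[\frac12,1]$. Under this law the bits $x_i$ are independent. Writing $I$ for mutual information, Pinsker's inequality gives

$$\sum_iD(v,i)^2\le\tfrac12\sum_iI(x_i;f_v)\le\tfrac12I(x;f_v)\le\tfrac12\ln N.$$

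By Lemma 1 and Cauchy–Schwarz, every $v$ satisfies

$$\sum_i\Pr(i^*=i)\,D(v,i)\le2\sqrt{(\ln N)/J}. \tag{4}$$

Let $v_t$ be the node that makes the $t$-th look at the origin in the null system. Take $D=0$ if there is no such look. Couple the two systems, with the same map, until their nodes first differ. They separate before time $T$ with probability at most $\sum_{t\le T}\mathbb E\,D(v_t,i^*)$.

It remains to control the dependence between $v_t$ and $i^*$. Draw in advance the indicators $\omega\in\{0,1\}^T$ of non-blank looks at the origin. Given $e$, they are i.i.d., so $\Pr(\omega\mid e)\le\binom{T}{|\omega|}^{-1}$, where $|\omega|$ counts the ones. These bounds sum to $T+1$.

The robot cannot return to the origin, so all looks before $v_t$ were made there. Hence the law of $v_t$ given $(e,\omega)$ does not depend on $e$. Summing over $\omega$ and using (4),

$$\mathbb E\,D(v_t,i^*)\le2(T+1)\sqrt{(\ln N)/J}.$$

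Since $|R|\le\frac12$, the real value is at most

$$H\Bigl(2T(T+1)\sqrt{(\ln N)/J}+\exp(-k)\Bigr).$$

This is $o(H)$ when $\ln N\le J/k^{14}$. □

### C. Proof of Theorem 3

The main step bounds the likelihood ratio that $k$ adaptive looks can produce.

**Lemma 3** *Let $e$ be uniform on $[0,1]^d$. For $t=1,\dots,k$, draw $o_t$ from a density $Z_t(e,\cdot)$ on $(O,do)$ that is 1-Lipschitz in $e$ and may depend on $o_1,\dots,o_{t-1}$. Let $p_t$ be the density of $o_t$ given only the earlier observations, and put*

$$L=\prod_{t=1}^k\frac{Z_t(e,o_t)}{p_t(o_t)}.$$

*Then $\ln L\le(1+o(1))\Lambda$ with probability $1-o(1)$, uniformly over the $Z_t$.*

Proof of Lemma 3. For any probability densities $\nu_t$ that depend only on earlier observations,

$$\mathbb E\prod_t\frac{\nu_t(o_t)}{p_t(o_t)}\le1. \tag{5}$$

We also use the partition of the cube into $\lceil\sqrt d/\Delta\rceil^d$ subcubes of diameter at most $\Delta$.

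*Case 1: $d\ge k\sqrt{\ln k}$.* Here $\Lambda\sim\frac12k\ln k$. The uniform measure on the cube is a 1-Lipschitz image of the standard Gaussian measure. Gaussian concentration [10] therefore gives $\|\phi-\int\phi\,de\|_a\le C\sqrt a$ for every 1-Lipschitz $\phi$ and $a\ge1$, with an absolute constant $C$.

Let $\bar Z_t=\int Z_t\,de$, $\nu_t=(1+\bar Z_t)/2$ and $L'=\prod_tZ_t/\nu_t$. Then $Z_t/\nu_t\le2(1+|Z_t-\bar Z_t|)$. For each fixed observation sequence, Hölder's inequality gives

$$\int (L')^a\,de\le(C'\sqrt{ak})^{ak}.$$

Integrating against $\prod_t\nu_t$ gives the same bound for $\mathbb E(L')^{a-1}$. Take $a=\ln k$. By Markov's inequality, with probability $1-o(1)$,

$$\ln L'\le1+\frac{a}{a-1}\,k\ln(C'\sqrt{ak})=(\tfrac12+o(1))k\ln k .$$

By (5), $L\le kL'$ with probability at least $1-1/k$.

*Case 2: $d\le k/\sqrt{\ln k}$.* Here $\Lambda\sim d\ln(k/\sqrt d)$. Take $\Delta=d/k$. If $c$ is the center of the subcube containing $e$, then $Z_t(e,o)\le Z_t(c,o)+\Delta$. Apply (5) to $(Z_t(c,\cdot)+\Delta)/(1+\Delta)$ for each center, and sum. This gives

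$$\mathbb EL\le(1+\Delta)^k\lceil k/\sqrt d\rceil^d\le\exp(d)\,(2k/\sqrt d)^d,$$

and Markov's inequality finishes the case.

*Case 3: the remaining range.* Put $\ell=\frac12\ln d$. Here $\Lambda\sim d\ell(1-\exp(-k/d))$ and $k+d=o(\Lambda)$.

For each integer $0\le j\le\lceil\ell\rceil+1$, use the partition with $\Delta_j=\exp(j)/2$. It has $n_j^d$ subcubes, where $n_j=\lceil2\exp(\ell-j)\rceil$. Apply (5) with $\nu_t=p_t$ outside a set $P\subseteq\{1,\dots,k\}$, and take a union bound. With probability at least $1-(\ell+4)2^{-k}$,

$$\prod_{t\in P}\frac1{p_t(o_t)}\le4^k,\qquad\prod_{t\in P}\frac{Z_t(c,o_t)}{p_t(o_t)}\le4^kn_j^d \tag{6}$$

for all $P$, all $j$, and all centers $c$ at level $j$. Assume this event.

Write $z_t=Z_t(e,o_t)$ and $y_t=\bigl(\min\{\ln z_t,\ \ln(z_t/p_t(o_t))\}\bigr)_+$. The first part of (6), with $P=\{t:p_t(o_t)<1\}$, gives

$$\ln L\le\sum_ty_t+k\ln4. \tag{7}$$

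For $u>0$, take $P=\{t:y_t\ge u\}$ and $j=\min(\lfloor u\rfloor,\lceil\ell\rceil+1)$. Let $c$ be the level-$j$ center for $e$. For $t\in P$ we have $z_t\ge2\Delta_j$, and hence $z_t\le2Z_t(c,o_t)$. Also $\ln n_j\le(\ell-u)_+ +2$. The second part of (6) now gives

$$\sum_{t:\,y_t\ge u}y_t\le d(\ell-u)_+ +D_0,\qquad D_0=3k+2d. \tag{8}$$

Sort the $y_t$ in decreasing order, and put $\sigma_i=(y_1+\dots+y_i-D_0)_+$, with $\sigma_0=0$. By (8), $\sigma_i\le d\ell$. If $\sigma_i>\sigma_{i-1}$, then (8) with $u=y_i$ gives $0<\sigma_i\le d(\ell-y_i)$. Thus

$$\sigma_i-\sigma_{i-1}\le y_i\le(d\ell-\sigma_i)/d.$$

Whether or not $\sigma$ increases, $d\ell-\sigma_{i-1}\le(1+1/d)(d\ell-\sigma_i)$. Iterating gives $\sigma_k\le d\ell(1-\exp(-k/d))$. Together with (7), this proves the lemma. □

Let $\mu$ be the uniform distribution on maps. For any map distribution $\nu$, let $W(\pi,\nu)$ be the expected discounted reward of $\pi$ in the first $T$ steps, divided by $H$. Put $\eta=k^{-2}$.

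**Lemma 4** *For every problem in $\mathcal M(k,d)$, there are $K\le\exp((1+o(1))\Lambda)$ maps whose empirical distribution $\hat\mu$ satisfies $|W(\pi,\hat\mu)-W(\pi,\mu)|=o(1)$, uniformly over all policies $\pi$ with at most $k$ looks.*

Proof of Lemma 4. By averaging, it suffices to treat deterministic policies. Let $\xi$ collect the initial position and all motion noise. A *history* $h$ consists of $T$ actions, at most $k$ of them looks, and their observations. Let $dh$ be counting measure on action sequences times the product measure on observations.

Let $F_h(e,\xi)$ be the product of the observation densities along $h$. Let $R_h(e,\xi)\in[-1,1]$ be its discounted reward divided by $H$. Define

$$f_h(e)=\mathbb E_\xi F_h,\qquad g_h(e)=\mathbb E_\xi[F_hR_h],\qquad p_h=\mu(f_h),\qquad p_{h,\xi}=\mu(F_h(\cdot,\xi)).$$

Then $|g_h|\le f_h$. If $\Omega_\pi$ is the set of histories consistent with $\pi$, every $\nu$ satisfies

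$$\int_{\Omega_\pi}\nu(f_h)\,dh=1,\qquad W(\pi,\nu)=\int_{\Omega_\pi}\nu(g_h)\,dh. \tag{9}$$

Given $\xi$, the robot's position is a function of its earlier observations. Pad each run to exactly $k$ looks using the density 1. Lemma 3 then applies to $L=F_h/p_{h,\xi}$.

To remove the conditioning, write $f_h/p_h=LX$, where $X=f_h\,p_{h,\xi}/(p_hF_h)$. Integrating against the joint density $F_h$ gives $\mathbb EX\le\int_{\Omega_\pi}p_h\,dh=1$. So $X\le k$ with probability at least $1-1/k$. Hence there are $L_0=\exp((1+o(1))\Lambda)$ and $\zeta=o(1)$, independent of $\pi$, such that

$$\int_{\Omega_\pi}\mu\bigl(f_h\mathbf 1\{f_h>L_0p_h\}\bigr)\,dh\le\zeta. \tag{10}$$

Let $\bar f_h$ and $\bar g_h$ be $f_h$ and $g_h$ multiplied by $\mathbf 1\{f_h\le L_0p_h\}$. Both are bounded in absolute value by $L_0p_h$, and have second moment at most $L_0p_h^2$.

Draw $K=\lceil8k^9L_0\rceil$ independent maps from $\mu$. Call $h$ *bad* if the means of $\bar f_h$, or of $\bar g_h$, under $\hat\mu$ and $\mu$ differ by more than $\eta p_h$. By Bernstein's inequality, each $h$ is bad with probability at most

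$$4\exp\bigl(-K\eta^2/(4L_0)\bigr)\le4\exp(-2k^5).$$

The integral of $p_h$ over all histories is at most $|A|^T\le\exp(k^5)$. We can therefore fix a sample for which $\int_{\rm bad}p_h\,dh\le\eta$.

For any $\pi$, let $\Omega'$ be the histories in $\Omega_\pi$ that are not bad. By (10), $\int_{\Omega'}\nu(\bar f_h)\,dh\ge1-\zeta-2\eta$ for both $\nu=\mu$ and $\nu=\hat\mu$. By (9) and $|g_h|\le f_h$, each $W(\pi,\nu)$ is within $\zeta+2\eta$ of $\int_{\Omega'}\nu(\bar g_h)\,dh$. These last two integrals differ by at most $\eta$. The total difference is at most $2\zeta+5\eta=o(1)$. □

We now build the policy. Before time $T$, the robot is within distance $T$ of the sum of its past controls. At a look, take an $\eta$-net of that disc, and pair each of its points with each sampled map. This gives a set $\mathcal C$ of $M=O(k^{10}K)$ states, determined by the past actions.

Put $w(o)=1+\sum_{c\in\mathcal C}Z(c,o)$, so that $\int w\,do=M+1$. Classify observations by rounding every ratio $Z(c,o)/w(o)$ down to a multiple of $\eta/(M+1)$. The number of classes is at most

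$$B=\bigl(1+(M+1)/\eta\bigr)^M .$$

Let $\Pi$ replace an observation by a fresh draw from its class, with density proportional to $w$. This averages $Z(c,\cdot)/w$ within each class. Hence $\|\Pi Z(c,\cdot)-Z(c,\cdot)\|_1\le\eta$ for $c\in\mathcal C$.

Under $\hat\mu$, the true state $s$ is within $\eta$ of some $c\in\mathcal C$. Since $Z$ is 1-Lipschitz and $\Pi$ contracts the $L^1$ norm,

$$\|\Pi Z(s,\cdot)-Z(s,\cdot)\|_1\le3\eta.$$

Take a deterministic policy $\pi$ with at most $k$ looks and value at least $V_k^*-\eta H$. Run it on the replaced observations. Coupling the runs look by look shows that $W(\cdot,\hat\mu)$ falls by at most $3k\eta=o(1)$.

The resulting randomized policy uses only the classes of its observations. For $T$ steps it is a mixture of deterministic trees that branch on classes, and one of these trees does at least as well under $\hat\mu$. Let its leaves repeat a fixed control. Applying Lemma 4 to $\pi$ and to this tree shows that the tree has value at least $V_k^*-o(H)$ in the original problem.

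The tree has at most $N=(T+1)B^k$ nodes, and

$$\ln\ln N\le\ln M+O(\ln\ln M+\ln k)\le(1+o(1))\Lambda. \qquad\square$$
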